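# Counting Attracting Fixed Points of Looped Neural Networks: Coupling Does Not Help at High Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A looped neural network repeatedly applies one layer $x\mapsto g(Wx+b)$ on $\mathbb R^d$. If $g$ is a polynomial of degree $k$, uncoupled neurons can produce $\lceil k/2\rceil^d$ attracting fixed points, while Bézout's theorem and index theory leave room for about $k^d/2$. We prove that no choice of $g$, $W$ and $b$ produces more than $(k/2)^d+C^dk^{d-1}$, where $C$ is an absolute constant. For every fixed width, uncoupled neurons are therefore asymptotically optimal as the degree grows, and the order of the error term is sharp. Our main tool is a version of Fatou's bound on attracting fixed points for multivalued maps, with linear dependence on the number of branches. Two case studies mark the limits of the result. A residual connection on a single neuron raises the count to $\lceil k^d/2\rceil$, and coupling does help once $d$ exceeds a constant multiple of $\log k$.

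## 1 INTRODUCTION

Weight-tied networks compute by iteration, and their attracting fixed points are the answers on which they can settle. Ke, Li, Liang, Shi and Song [KLL+24] gave a contraction criterion for a looped network to have several such points. They used it to construct a network with a quartic activation and $2^d$ of them. They also observed that a scalar quadratic map cannot have two.

Their weight matrix is almost the identity, so each neuron chooses a state independently of the others. With an activation of degree $k$, this design gives $\lceil k/2\rceil^d$ attracting fixed points. However, the network can have $k^d$ fixed points in all, and index theory only forces about half of them to be unstable. The two counts differ by a factor of about $2^{d-1}$, and the design leaves all off-diagonal weights unused. This leads to our question:

> *Can coupling between neurons stabilize the fixed points that an uncoupled network wastes?*

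We show that at high degree it cannot. For arbitrary weights, all but a small number of fixed points behave as though the neurons were uncoupled. The main difficulty is to obtain a bound that is uniform in the weights and in the coefficients of $g$, which may span arbitrarily many scales.

**Our contributions:**

- We show that at most a $2^{-d}$ fraction of the fixed points of a generic network are attracting, up to an error $C^dk^{d-1}$ (Theorem 4.1).
- We determine the largest number of attracting fixed points to be $(k/2)^d+O_d(k^{d-1})$ (Theorem 4.2).
- We prove a Fatou-type inequality for real algebraic correspondences (Theorem A.5).
- We show that the conclusion fails with one residual connection, and for widths $d\ge\log_2k+2$ (Theorems 5.1 and 5.2).

**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the fixed point equations. Section 4 contains the main theorems, Section 5 the case studies, and Section 6 the conclusion. The supporting lemmas are proved in the appendix.

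## 2 RELATED WORK

Section 2.1 covers neural networks, Section 2.2 covers polynomial dynamics, and Section 2.3 credits the techniques we use.

### 2.1 Multistability of Recurrent Networks

Many works give sufficient conditions, typically a form of diagonal dominance, for the coexistence of stable equilibria [CLS06, ZZ13, NZ15]. For example, [ZZ13] obtains $(2m+1)^d$ equilibria, of which $(m+1)^d$ are stable. Like [KLL+24], these results give product-type lower bounds for special weights. Two-neuron sigmoid networks with general weights are analyzed in [THG01], and expected counts for random weights in [WT13]. Our upper bound holds for all weights.

### 2.2 Attracting Fixed Points of Polynomial Maps

Coelho and Kalantari [CK16] show that a polynomial of degree $k$ has at most $\lceil k/2\rceil$ attracting fixed points on a line, which settles $d=1$. For $d\ge2$, the best earlier upper bound we know is the standard one. A generic network has at most $k^d$ fixed points, their indices sum to $0$ or $\pm1$, and attracting points have index $+1$. This gives $\lceil k^d/2\rceil$, which we improve by the optimal asymptotic factor $2^{d-1}$.

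Fatou's theorem bounds the number of attracting and parabolic cycles of a rational map by its number of critical values [Mil06]. Its proof follows critical orbits, which branch when the map is multivalued. Dinh [Din05] studies repelling points of high iterates of a fixed polynomial correspondence. We need instead an estimate for a single correspondence that is uniform in its coefficients.

### 2.3 Sources of the Techniques

We compare two hyperbolic metrics as in Ahlfors' Schwarz lemma [Ahl38], and we use Rolle's theorem along a curve as in [Kho91]. The isoperimetric step in Lemma A.6 adapts an argument from the study of Liouville's equation [CL91]. Lemma A.7 is a standard clustering decomposition; see [BN19] for a general theory. Section 5 uses the familiar fact that composition multiplies oscillations [Tel16].

## 3 PRELIMINARY

We fix notation in Section 3.1, define the quantity of interest in Section 3.2, and rewrite the fixed point equations in Section 3.3.

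### 3.1 Notations

We write $[d]=\{1,\dots,d\}$, $\mathbf i=\sqrt{-1}$, and $D(u,r)$ for an open disc in $\mathbb C$. The Laplacian is $\nabla^2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless they carry a subscript. Throughout, $k\ge2$.

### 3.2 Looped Neural Networks

**Definition 3.1.** A *looped network* of width $d$ and degree $k$ is the map $f(x)=g(Wx+b)$. Here $W\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$, and $g$ is a real polynomial of degree $k$ applied entrywise. A fixed point is *attracting* if the Jacobian of $f$ there has spectral radius less than $1$. We let $N(k,d)$ be the largest number of attracting fixed points of such a network.

The criterion of [KLL+24] bounds an operator norm of the Jacobian by a constant less than $1$. Every fixed point it certifies is thus attracting.

### 3.3 Fixed Point Equations

Suppose $W$ is invertible, and put $A=W^{-1}$, $c=-Ab$ and $z=Wx+b$. Fixed points correspond bijectively to real solutions of

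$$F_j(z):=h_j(z_j)-\ell_j(z)=0,\qquad j\in[d],\tag{1}$$

where

$$h_j(t):=g(t)-A_{jj}t,\qquad \ell_j(z):=c_j+\sum_{i\ne j}A_{ji}z_i .$$

In Appendix B we allow any real matrix $A$ in (1). The leading forms $z_j^k$ have no common nontrivial zero, so (1) has exactly $k^d$ complex solutions counted with multiplicity.

The Jacobian of (1) is $M=\operatorname{diag}(g'(z_j))-A$. We denote its diagonal entries by $m_j=h_j'(z_j)$ and its principal minors by $\Delta_S$, with $\Delta_\emptyset=1$. The minor $\Delta_S$ involves only the variables $z_i$ with $i\in S$, and it does not depend on $c$.

**Definition 3.2.** Let $0<\epsilon\le1$ and $j\in S\subseteq[d]$. A real solution of (1) is *$(S,j)$-exceptional* if

$$P_{S,j}:=(\Delta_S-m_j\Delta_{S\setminus j})^2-\epsilon^2(m_j\Delta_{S\setminus j})^2\ge0 .$$

Without coupling, $\Delta_S=m_j\Delta_{S\setminus j}$. An exceptional solution is one at which this identity has relative error at least $\epsilon$.

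## 4 MAIN RESULTS

Section 4.1 bounds the fraction of fixed points that attract, and Section 4.2 deduces the asymptotics of $N(k,d)$.

### 4.1 General Theorem

**Theorem 4.1 (Fraction of attracting fixed points).** There is an absolute constant $C$ with the following property. Suppose that

- $g$ is a real polynomial of degree $k$;
- $W\in\mathbb R^{d\times d}$ is invertible.

Then for almost every $b$, the number of attracting fixed points of $f$ is at most
$$2^{-d}R+C^dk^{d-1},$$
where $R\le k^d$ is the number of real fixed points.

*Proof.* Set $\epsilon=5^{-d}/(2d)$. Call a solution *typical* if it is not $(S,\max S)$-exceptional for any nonempty $S\subseteq[d]$. At a typical solution every $m_j$ is nonzero, and induction on $|S|$ gives

$$\Big|\frac{\Delta_S}{\prod_{j\in S}m_j}-1\Big|\le(1+\epsilon)^d-1\le5^{-d}\qquad\text{for all }S.$$

By Lemma B.6, a typical attracting fixed point satisfies $A_{jj}m_j<0$ for every $j$. All such points therefore have the same sign vector $(\operatorname{sgn}m_j)_{j\in[d]}$. Hence

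$$\begin{aligned}\#\{\text{attracting}\}&\le 2^{-d}R+O(d^2k^{d-1})+\#\{\text{not typical}\}\\&\le 2^{-d}R+O(2^d\epsilon^{-4}d^2k^{d-1})\\&\le 2^{-d}R+C^dk^{d-1},\end{aligned}$$

where the first step is Lemma B.5, the second applies Lemma B.4 to each $S$, and the third substitutes the value of $\epsilon$. ∎

The work lies in Lemma B.4, whose idea is as follows. Dropping equation $j$ from (1) leaves an algebraic curve, and the fixed points are where $h_j(z_j)$ and $\ell_j$ agree on it. The first function has degree $k^d$, but almost all its critical points lie over at most $k$ values. The second has degree at most $k^{d-2}$. Theorem A.5 then shows that $|\mathrm d\ell_j|<\epsilon|\mathrm dh_j(z_j)|$ at all but $O_{d,\epsilon}(k^{d-1})$ real solutions. At the other solutions, the feedback that neuron $j$ receives through the rest of the network is negligible.

### 4.2 The Maximum Number of Attracting Fixed Points

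**Theorem 4.2.** For all $k\ge2$ and $d\ge1$,
$$\lceil k/2\rceil^d\le N(k,d)\le(k/2)^d+C^dk^{d-1}.$$

*Proof.* By the implicit function theorem, any finite set of attracting fixed points survives small changes of $(W,b)$. We may therefore assume that $W$ is invertible and that $b$ avoids the null set of Theorem 4.1. This gives the upper bound.

For the lower bound, take $W=I$, $b=0$ and $g(t)=t-\eta\prod_{i=1}^k(t-i)$. The product has positive derivative at $\lceil k/2\rceil$ of its zeros. For small $\eta>0$, we have $0<g'<1$ at those zeros, and each coordinate may independently equal any of them. ∎

For odd $k$, the lower bound is at least $(k/2)^d+d\,2^{-d}k^{d-1}$. The exponent of $k$ in the error term is thus optimal.

## 5 CASE STUDY

We now show that both the architecture and the restriction on the width matter. Let $T_k$ be the Chebyshev polynomial. Its $m$-fold iterate is $T_{k^m}$, which has $k^m$ simple real zeros and positive derivative at $\lceil k^m/2\rceil$ of them.

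**Theorem 5.1 (One residual connection).** For every $d\ge2$ there is a matrix $W$ such that $x\mapsto T_k(Wx)+(x_1,0,\dots,0)$ has at least $\lceil k^d/2\rceil$ attracting fixed points.

*Proof.* Consider the map
$$x\mapsto\big(x_1+T_k(x_d),\ T_k(-\eta x_1),\ T_k(x_2),\dots,T_k(x_{d-1})\big).$$
Its fixed points correspond to the zeros $t=-\eta x_1$ of $T_{k^d}$. The Jacobian there has characteristic polynomial $\lambda^{d-1}(\lambda-1)+\eta T_{k^d}'(t)$. For small $\eta>0$, one root is $1-\eta T'_{k^d}(t)+O_{k,d}(\eta^2)$ and the others are near $0$. The point is attracting whenever $T'_{k^d}(t)>0$. ∎

This map meets the Bézout and index bound, so those two tools alone cannot prove Theorem 4.2. Without a residual connection, one neuron can be spent to imitate it.

**Theorem 5.2 (Wide networks).** For every $d\ge2$, we have $N(k,d)\ge k^{d-1}/2$.

*Proof.* As in the preceding proof, for small $\eta>0$ the map
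$$(y,x_2,\dots,x_d)\mapsto\big(y-\eta x_d,\ T_k(y),\ T_k(x_2),\dots,T_k(x_{d-1})\big)$$
has $\lceil k^{d-1}/2\rceil$ attracting fixed points. Replace its first entry by
$$\theta^{-1}\big(T_k(1+\theta(y-\eta x_d)/k^2)-1\big).$$
Since $T_k(1)=1$ and $T_k'(1)=k^2$, this converges to $y-\eta x_d$ locally in $C^1$ as $\theta\to0$. The attracting fixed points therefore persist for small $\theta$. In the coordinate $x_1=1+\theta y$, the new map is a looped network with activation $T_k$. ∎

Theorems 4.2 and 5.2 locate the transition up to a constant factor. For an absolute $c_0>0$, the ratio $N(k,d)/(k/2)^d$ tends to $1$ as $k\to\infty$, uniformly for $d\le c_0\log k$. The ratio is at least $2$ whenever $d\ge\log_2k+2$.

## 6 CONCLUSION

For fixed width, the maximum number of attracting fixed points of a degree-$k$ looped network is asymptotic to $(k/2)^d$. The nearly diagonal design of [KLL+24] is thus optimal at high degree, and coupling becomes useful at width $\Theta(\log k)$. Our constant $C$ is large, so the upper bound is not informative for small degrees such as $k=4$. We leave open whether $C^d$ can be replaced by a polynomial in $d$, which would place the transition at $(1+o(1))\log_2k$.

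## References

- [Ahl38] L. Ahlfors. An extension of Schwarz's lemma. *Trans. AMS* 43, 1938.
- [BN19] G. Binyamini, D. Novikov. Complex cellular structures. *Ann. of Math.* 190, 2019.
- [BR33] E. Beckenbach, T. Radó. Subharmonic functions and surfaces of negative curvature. *Trans. AMS* 35, 1933.
- [Bre72] G. Bredon. *Introduction to Compact Transformation Groups.* Academic Press, 1972.
- [CK16] T. Coelho, B. Kalantari. How many real attractive fixed points can a polynomial have? arXiv:1605.07859.
- [CL91] W. Chen, C. Li. Classification of solutions of some nonlinear elliptic equations. *Duke Math. J.* 63, 1991.
- [CLS06] C.-Y. Cheng, K.-H. Lin, C.-W. Shih. Multistability in recurrent neural networks. *SIAM J. Appl. Math.* 66, 2006.
- [Din05] T.-C. Dinh. Distribution des préimages et des points périodiques d'une correspondance polynomiale. *Bull. SMF* 133, 2005.
- [Hem79] J. Hempel. The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky. *J. London Math. Soc.* 20, 1979.
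- [Kho91] A. Khovanskii. *Fewnomials.* AMS, 1991.
- [KLL+24] Y. Ke, X. Li, Y. Liang, Z. Shi, Z. Song. Advancing the understanding of fixed point iterations in deep neural networks: a detailed analytical study. arXiv:2410.11279.
- [Mil06] J. Milnor. *Dynamics in One Complex Variable*, 3rd ed. Princeton, 2006.
- [NZ15] X. Nie, W. X. Zheng. Multistability and instability of neural networks with discontinuous nonmonotonic piecewise linear activation functions. *IEEE TNNLS* 26, 2015.
- [Tel16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- [THG01] P. Tiňo, B. Horne, C. L. Giles. Attractive periodic sets in discrete-time recurrent networks. *Neural Computation* 13, 2001.
- [WT13] G. Wainrib, J. Touboul. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.* 110, 2013.
- [ZZ13] Z. Zeng, W. X. Zheng. Multistability of two kinds of recurrent neural networks with activation functions symmetrical about the origin on the phase plane. *IEEE TNNLS* 24, 2013.

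# Appendix

**Roadmap.** Appendix A proves the Fatou-type inequality. Appendix B applies it to system (1) and proves the lemmas used in Theorem 4.1.

## A TOOLS FOR COUNTING FIXED POINTS

We list classical facts in Section A.1 and state the inequality in Section A.2. Sections A.3 and A.4 prove its two ingredients, and Section A.5 combines them.

### A.1 Classical Facts

**Fact A.1 (Hyperbolic metric).** The sphere with $q\ge3$ punctures has a unique complete conformal metric $\rho(u)|\mathrm du|$ with $\nabla^2\log\rho=\rho^2$. Its area is $2\pi(q-2)$. In a local coordinate $t$ at a puncture, its density is asymptotic to $1/(|t|\log(1/|t|))$.

**Fact A.2 (Isoperimetric inequality, [BR33]).** Let $\lambda\ge0$ be continuous on a simply connected plane domain, with $\log\lambda$ subharmonic. Every relatively compact open subset $G$ with smooth boundary satisfies
$$4\pi\int_G\lambda^2\le\Big(\int_{\partial G}\lambda\Big)^2 .$$
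The case of general $G$ follows from that of Jordan domains by filling holes and summing over components.

**Fact A.3 (Landau's theorem, [Hem79]).** If $G$ is holomorphic on the unit disc and omits $0$ and $1$, then $|G'(0)|\le2|G(0)|\,\big(\big|\log|G(0)|\big|+5\big)$.

**Fact A.4 (Smith–Floyd inequality, [Bre72, Chapter III]).** The fixed set of a smooth involution on a connected noncompact surface $Z$ of finite type has at most $b_0(Z)+b_1(Z)=2-\chi(Z)$ components.

### A.2 A Fatou-Type Inequality

The following setting is used throughout Appendix A.

- $X$ is a compact connected Riemann surface of genus $\gamma$, with an antiholomorphic involution whose fixed set is $X(\mathbb R)$.
- $\phi$ and $\psi$ are meromorphic functions that intertwine this involution with complex conjugation, and $\deg\phi>\deg\psi=n\ge1$.
- $V\supseteq\{0,1,\infty\}$ is a conjugation-invariant set of $q$ points of the sphere.
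- $\beta$ is the number of critical points of $\phi$ outside $\phi^{-1}(V)$, counted with multiplicity.

A *coincidence* is a point of $X(\mathbb R)$ where $\phi=\psi$. There are finitely many. A coincidence is *slow* if $|\mathrm d\psi|\ge\epsilon|\mathrm d\phi|$ there.

**Theorem A.5.** For $0<\epsilon\le1$, the number of slow coincidences is $O(\epsilon^{-4}qn+\beta+\gamma)$.

The bound does not involve $\deg\phi$. When $\psi$ is the identity and $\epsilon=1$, it recovers Fatou's bound for real fixed points up to a constant factor. In general it concerns the $n$-valued map $\phi\circ\psi^{-1}$.

### A.3 Counting Gaps

Let $\Sigma$ consist of $\psi^{-1}(V)$ and the critical points of $\phi$ outside $\phi^{-1}(V)$, so that $|\Sigma|\le qn+\beta$. A *gap* is a closed arc of $X(\mathbb R)$ that joins two distinct coincidences, has no coincidence in its interior, and avoids $\Sigma\cup\phi^{-1}(V)$. Distinct gaps have disjoint interiors.

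**Lemma A.6.** There are $O(qn+\beta+\gamma)$ gaps.

*Proof.* Assume that there is at least one gap. Let $\rho$ be the hyperbolic density of the complement of $V$. In local coordinates, put
$$\lambda_\phi=\rho(\phi)|\phi'|,\qquad\lambda_\psi=\rho(\psi)|\psi'|,\qquad U=\log(\lambda_\psi/\lambda_\phi).$$
The function $U$ is globally defined and invariant under the involution. Moreover $\int_X\lambda_\psi^2\le2\pi qn$.

Set $a_\phi(p)=-1$ if $\phi(p)\in V$, and $a_\phi(p)=\operatorname{ord}_p\mathrm d\phi$ otherwise. Define $a_\psi$ in the same way. By Fact A.1, $U$ extends continuously to a map $X\to[-\infty,\infty]$, and as distributions
$$\nabla^2U=\lambda_\psi^2-\lambda_\phi^2-2\pi\sum_p\big(a_\phi(p)-a_\psi(p)\big)\delta_p.\tag{2}$$
We have $U=+\infty$ where $a_\phi>a_\psi$, $U=-\infty$ where $a_\phi<a_\psi$, and $U=0$ where $a_\phi=a_\psi=-1$. Elsewhere $U$ is real analytic. The positive weights $a_\phi-a_\psi$ sum to at most $K:=qn+\beta$.

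**Step 1: $U$ takes both signs inside every gap.** On a gap, $\phi$ and $\psi$ take values in a single interval of $\mathbb R\setminus V$. Let $G$ be an antiderivative of $\rho$ on that interval. The function $G(\psi)-G(\phi)$ vanishes exactly at the two ends, so its derivative takes both signs. The ratio $\mathrm dG(\psi)/\mathrm dG(\phi)$ is continuous, because $\mathrm d\phi\ne0$. It thus takes a value above $1$ and a value in $(0,1)$. Its modulus is $e^U$, which proves the claim.

**Step 2: the region where $U$ is positive.** Choose a regular value $s>0$ so small that $U>s$ somewhere inside every gap, and put $Y=\{U>s\}$. Its boundary is a finite union of smooth circles. By (2), $U$ is subharmonic on $Y$ wherever it is finite. Each component of $Y$ therefore contains a point where $U=+\infty$, so $Y$ has at most $K$ components. Green's formula and (2) give
$$\int_{\partial Y}|\nabla U|\le2\pi K.\tag{3}$$

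Call a component of $\{U<s\}$ a *hole* if $U<0$ somewhere in it. Let $Y'$ be the complement of the union of the holes. Each component of $Y'$ contains a component of $Y$, so there are at most $K$ of them.

By Step 1, the interior of every gap meets $\partial Y'$. A boundary circle that meets $X(\mathbb R)$ is invariant under the involution. It is not fixed pointwise, since symmetry would then force $\nabla U=0$ along it. Hence it contains at most two real points.

Let $e$ be the number of boundary circles of $Y'$, and let $\mathfrak h$ be the number of holes that are discs. We have $\chi(Y')\le2K-e$ and $\chi(Y')\ge2-2\gamma-\mathfrak h$. Therefore
$$\#\{\text{gaps}\}\le2e\le4K+4\gamma+2\mathfrak h.\tag{4}$$

**Step 3: counting disc holes.** At most $qn$ holes meet $\psi^{-1}(V)$. We claim that every other disc hole $H$ satisfies
$$\int_{\partial H}|\nabla U|+\int_H\lambda_\psi^2\ge\pi.\tag{5}$$

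On $H$ put $w=s-U>0$, and define
$$a(t)=\int_{\{w>t\}}\lambda_\psi^2,\qquad I(t)=\int_{\partial H}|\nabla U|+\int_{\{w<t\}}(\lambda_\phi^2-\lambda_\psi^2).$$
The function $I$ is continuous. By Green's formula, $I(t)=\int_{\{w=t\}}|\nabla w|$ at regular values $t$.

On $H\cap\{U<0\}$, the function $U$ is superharmonic wherever it is finite. By the minimum principle, $H$ contains a point where $U=-\infty$. Then (2) gives $I(\infty)\ge2\pi$.

Suppose that (5) fails, and let $T$ be the first time at which $I(T)=\pi$. For almost every $t<T$,
$$4\pi a(t)\le\Big(\int_{\{w=t\}}\lambda_\psi\Big)^2\le-I(t)\,a'(t)\le-\pi a'(t),$$
where the first step is Fact A.2, the second uses Cauchy–Schwarz and the coarea formula, and the third uses $t<T$. Since $a$ is nonincreasing, it follows that $a(t)\le a(0)e^{-4t}$ for $t<T$. Consequently
$$\pi-I(0)\le\int_{\{w<T\}}\lambda_\psi^2(e^{2w}-1)\le\int_0^T2e^{2t}a(t)\,\mathrm dt\le a(0),$$
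where the first step uses $\lambda_\phi^2\le e^{2w}\lambda_\psi^2$, the second is Fubini's theorem, and the third is the bound on $a$. This is (5), a contradiction.

Summing (5) over these holes and using (3) gives $\mathfrak h\le qn+2K+2qn$. Together with (4), this proves the lemma. ∎

### A.4 Annuli

The *core* of an annulus $\{r_1<|u-u_0|<r_2\}$ is the set $\{er_1\le|u-u_0|\le r_2/e\}$, where $e$ now denotes Euler's number.

**Lemma A.7.** Every finite subset of $\mathbb R\setminus V$ is covered by the cores of $O(q)$ annuli such that

- each annulus is bounded, has a real center, and avoids $V$;
- each point of $\mathbb C$ lies in $O(1)$ of the annuli.

*Proof.* Discard $\infty$ from $V$ and put $\delta(u)=\operatorname{dist}(u,V)$. For $x$ in the given set, let $Q_x=V\cap D(x,100\delta(x))$. Call $x$ *thin* if $\operatorname{diam}Q_x\le\delta(x)/100$, and *thick* otherwise.

**Thin points.** Group the thin points by the set $Q=Q_x$. Let $\delta_-$ and $\delta_+$ be the extreme values of $\delta$ on a group. The centroid $u_Q$ of $Q$ is real, and the core of
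$$\{\delta_-/3<|u-u_Q|<3\delta_+\}$$
contains the group.

Let $u$ lie in this annulus, and put $t=|u-u_Q|$. Points of $Q$ are at distance between $0.97t$ and $1.03t$ from $u$. All other points of $V$ are at distance more than $31t$. Thus $u\notin V$, and $Q=V\cap D(u,2\delta(u))$ is determined by $u$. These annuli are therefore disjoint.

Each $Q$ has diameter smaller than its distance to $V\setminus Q$. Any two such sets are thus nested or disjoint, so there are at most $2q$ of them.

**Thick points.** Repeatedly select a remaining thick point $x$, put $r=\delta(x)/40$, and discard all points within distance $r$ of $x$. They lie in the core of
$$\{r<|u-x-4r|<15r\}\subset D(x,\delta(x)/2).$$
Distinct selected points satisfy $|x-x'|>\min(\delta(x),\delta(x'))/40$. Hence, for any $u$ and $t$, only $O(1)$ selected points have both $\delta(x)=\Theta(t)$ and $|x-u|=O(t)$. Taking $t=\delta(u)$ gives bounded overlap.

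To count the selected points, order $V$ so that each $v_j$ is a point farthest from its predecessors. Let $r_j$ be its distance from them, with $r_1=\infty$. Every point of $V$ is within distance $t$ of $V_t=\{v_j:r_j>t\}$.

For a thick $x$, take $t=\delta(x)/200$. The set $Q_x$ has two points more than $2t$ apart, so $V_t$ has two distinct points within $101\delta(x)$ of $x$. The later one, $v_j$, satisfies $t<r_j\le202\delta(x)$. Charge $x$ to $j$. By the preceding paragraph, each $j$ is charged $O(1)$ times. ∎

For an annulus $\mathcal A$ as in Lemma A.7, call a component of $\phi^{-1}(\mathcal A)$ *active* if it contains a slow coincidence whose value lies in the core of $\mathcal A$.

**Lemma A.8.** For each such $\mathcal A$, only $O(\epsilon^{-4}n)$ active components contain no critical point of $\phi$.

*Proof.* Applying one affine map to both functions, we may assume that $\mathcal A=\{1<|u|<e^\Lambda\}$. Put $L=\lceil60/\epsilon\rceil$ and $\Xi=\{0,\Lambda/L,\dots,\Lambda\}$. On all but at most $(L+3)n$ components, $\psi$ omits $0$, $\infty$ and every $e^\xi$ with $\xi\in\Xi$. Let $Z$ be such a component that is active and has no critical point of $\phi$.

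The map $\phi:Z\to\mathcal A$ is a covering of some degree $\mu\ge1$. We identify $Z$ with the strip $0<\operatorname{Re}\zeta<\Lambda$ modulo $2\pi\mathbf i\mu$, so that $\phi=e^\zeta$. Write $\psi=e^{\Phi(\zeta)}$, where $\Phi$ is holomorphic on the strip and $\Phi'$ has period $2\pi\mathbf i\mu$. At the slow coincidence $\zeta_0$,
$$\operatorname{Re}\Phi(\zeta_0)=\operatorname{Re}\zeta_0=:x_0,\qquad|\Phi'(\zeta_0)|\ge\epsilon .$$
By the symmetry $u\mapsto e^\Lambda/u$, we may assume that $1\le x_0\le\Lambda/2$.

**Step 1: derivative bounds.** Let $\xi\in\Xi$, and let $\zeta_*$ have real part $x_*\in(0,\Lambda/2]$. Put $y=|\operatorname{Re}\Phi-\xi|+5$. Fact A.3, applied to $e^{\Phi-\xi}$, gives $|\Phi'|\le4y/x_*$ on $D(\zeta_*,x_*/2)$. Since $|\nabla y|\le|\Phi'|$, we get $y\le e^2y(\zeta_*)$ on this disc. Hence
$$|\Phi'|\le\frac{30\big(\operatorname{dist}(\operatorname{Re}\Phi(\zeta_*),\Xi)+5\big)}{x_*}\qquad\text{on }D(\zeta_*,x_*/2).\tag{6}$$
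In particular $|\Phi'|\le180$ on $D(\zeta_0,x_0/2)$. Cauchy's estimate then gives $|\Phi''|\le720/x_0$ on $D(\zeta_0,x_0/4)$.

**Step 2: $\mu\ge\epsilon x_0/5000$.** This is clear if $\pi\mu\ge x_0/4$, so assume otherwise. Let $\alpha$ be the mean of $\Phi'$ over a vertical period segment. It does not depend on the segment. The segment centered at $\zeta_0$ gives
$$|\Phi'(\zeta_0)-\alpha|\le720\pi\mu/x_0 .$$

Now move right from $\zeta_0$ until either $\operatorname{Re}\Phi\in\{0,\Lambda\}$ or $\operatorname{Re}\zeta=\Lambda/2$. At the stopping point $\zeta_*$, we have $x_*\ge x_0$ and $\operatorname{dist}(\operatorname{Re}\Phi(\zeta_*),\Xi)\le x_*/L$. Applying (6) to the segment centered at $\zeta_*$ gives $|\alpha|\le30/L+150/x_0$. Altogether
$$\epsilon\le|\Phi'(\zeta_0)|\le\epsilon/2+2500\mu/x_0 ,$$
which proves the claim.

**Step 3: area.** In the coordinates $u=e^{x+\mathbf iy}$, define the measure
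$$\nu=\big((1+|x|)^{-2}+(1+|\Lambda-x|)^{-2}\big)\,\mathrm dx\,\mathrm dy .$$
It has mass $8\pi$ and is invariant under the symmetry used above. By Step 2, the disc $B=D(\zeta_0,r)$ with $r=\epsilon x_0/5000$ embeds in $Z$. By Step 1, $|\operatorname{Re}\Phi|\le2x_0$ on $B$. Therefore
$$\int_Z\psi^*\nu\ge\frac1{9x_0^2}\int_B|\Phi'|^2\ge\frac{\pi r^2\epsilon^2}{9x_0^2}=\Omega(\epsilon^4),$$
where the second step is the submean inequality. The components are disjoint and $\int_X\psi^*\nu=8\pi n$, so there are $O(\epsilon^{-4}n)$ of them. ∎

### A.5 Proof of Theorem A.5

At most $qn$ coincidences have their value in $V$. Apply Lemma A.7 to the values of the others. Each remaining slow coincidence then lies in an active component $Z$ over one of $O(q)$ annuli.

Let $\beta_Z$ be the number of critical points of $\phi$ in $Z$, with multiplicity. Bounded overlap gives $\sum_Z\beta_Z=O(\beta)$. With Lemma A.8, the total number of active components is $O(\epsilon^{-4}qn+\beta)$.

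An active component contains a real point, so it is invariant under the involution. The Riemann–Hurwitz formula gives $\chi(Z)=-\beta_Z$. By Fact A.4, $Z\cap X(\mathbb R)$ has at most $2+\beta_Z$ components. In total we obtain $O(\epsilon^{-4}qn+\beta)$ real arcs or circles $J$ that contain all the remaining slow coincidences.

Each $J$ avoids $\phi^{-1}(V)$. The closed arc between two consecutive coincidences on $J$ is thus either a gap or meets $\Sigma$. So $J$ contains at most
$$1+\#\{\text{gaps in }J\}+2|J\cap\Sigma|$$
coincidences. Each gap and each point of $\Sigma$ belongs to $O(1)$ of the sets $J$, again by bounded overlap. Summing over $J$ and applying Lemma A.6 completes the proof. ∎

## B ANALYSIS OF POLYNOMIAL ACTIVATIONS

Section B.1 studies the feedback to one neuron, Section B.2 treats all minors and sign vectors, and Section B.3 relates signs to stability.

We fix $g$ and an arbitrary real matrix $A$. All counting statements hold for almost every $c\in\mathbb R^d$. The critical values of a complex polynomial map lie in a proper algebraic subset. We may therefore assume that all complex solutions of (1) are nondegenerate, and that any $d-1$ of the equations have independent differentials on their common zero set.

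### B.1 Feedback to One Neuron

For $d\ge2$, let $\Gamma_j\subset\mathbb C^d$ be the smooth curve defined by $F_i=0$ for all $i\neq j$. Let $\overline\Gamma_j$ be its smooth compactification, which may be disconnected. Degrees and genera below are summed over components, and constant functions have degree $0$. We abbreviate $\Delta=\Delta_{[d]}$ and $\Delta_{-j}=\Delta_{[d]\setminus j}$.

**Lemma B.1.** The following statements hold:

- The function $z_j$ is nonconstant on every component and has degree $k^{d-1}$.
- On each component, a polynomial of degree at most $r$ in $(z_i)_{i\ne j}$ has degree at most $r/k$ times that of $z_j$. Its total degree is thus at most $rk^{d-2}$.
- There is a nowhere vanishing holomorphic form $\omega$ on $\Gamma_j$ with $\mathrm dz_j=\Delta_{-j}\,\omega$ and $\mathrm dF_j=\Delta\,\omega$.
- The function $z_j$ has at most $dk^{d-1}$ critical points on $\overline\Gamma_j$, with multiplicity, and the genus is at most $dk^{d-1}$.

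*Proof.* The defining equations imply $\max_{i\ne j}|z_i|=O_{g,A,c}(1+|z_j|^{1/k})$ on $\Gamma_j$. Hence $z_j$ is proper, and its degree is $k^{d-1}$ by Bézout's theorem. At each point at infinity, the pole order of $z_i$ is at most $1/k$ times that of $z_j$. This proves the first two statements.

The cofactors of row $j$ of $M$ form a nowhere vanishing tangent field on $\Gamma_j$. Let $\omega$ be the dual form. The third statement is then Laplace's expansion.

The polynomial $\Delta_{-j}$ has degree at most $(d-1)k$, so $z_j$ has at most $(d-1)k^{d-1}$ critical points on $\Gamma_j$. The points at infinity contribute at most $k^{d-1}$ more. The genus bound follows from Riemann–Hurwitz. ∎

**Lemma B.2.** The number of $([d],j)$-exceptional solutions is $O(\epsilon^{-4}dk^{d-1})$.

*Proof.* For $d=1$, an exceptional solution has $m_1=0$, which nondegeneracy excludes. For $d\ge2$, put $\phi=h_j(z_j)$ and $\psi=\ell_j$ on $\overline\Gamma_j$. By Lemma B.1,
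$$\mathrm d\phi=m_j\Delta_{-j}\,\omega,\qquad \mathrm d\psi=(m_j\Delta_{-j}-\Delta)\,\omega .$$
Exceptional solutions are therefore slow coincidences. None lies on a component where $\psi$ is constant, since it would have $\mathrm d\phi=\mathrm d\psi=0$ and hence $\Delta=0$.

On each other component that has a real point, $\deg\phi>\deg\psi\ge1$ by Lemma B.1. Apply Theorem A.5 there, with $V$ consisting of $0,1,\infty$ and the complex critical values of $h_j$. Then $q\le k+2$. Outside $\phi^{-1}(V)$, the critical points of $\phi$ are those of $z_j$, with the same multiplicities. Summed over components, Lemma B.1 gives $n\le k^{d-2}$ and $\beta,\gamma\le dk^{d-1}$. The bound follows. ∎

### B.2 All Minors and Sign Vectors

**Lemma B.3.** Let $d\ge2$, and let $P$ be a real polynomial of degree at most $2dk$ that does not involve $z_i$. The real curve $\Gamma_i\cap\mathbb R^d$ can be partitioned into $O(\epsilon^{-4}dk^{d-1})$ points and open arcs such that, on each arc,

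- $\operatorname{sgn}P\in\{-1,0,1\}$ is constant;
- $m_i$ is nonzero at the solutions of (1) and has opposite signs at consecutive ones.

*Proof.* Remove the zeros of $\Delta_{-i}$, the $([d],i)$-exceptional solutions, and the zeros of $P$ on those components of $\Gamma_i$ where $P\not\equiv0$. By Lemmas B.1 and B.2, this removes $O(\epsilon^{-4}dk^{d-1})$ points.

Every real circle contains a critical point of $z_i$, so only open arcs remain. Their ends are removed points or points at infinity, and there are at most $k^{d-1}$ of the latter. This bounds the number of arcs.

On each arc $z_i$ is a coordinate, and $\mathrm dF_i/\mathrm dz_i=\Delta/\Delta_{-i}$. At a solution that is not exceptional, this derivative differs from $m_i$ by less than $\epsilon|m_i|$. It is thus nonzero and has the sign of $m_i$. The derivative of a real function alternates in sign at consecutive simple zeros. ∎

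**Lemma B.4.** For all $j\in S\subseteq[d]$, the number of $(S,j)$-exceptional solutions is $O(\epsilon^{-4}d^2k^{d-1})$.

*Proof.* We induct on $d-|S|$, with Lemma B.2 as the base case. Suppose $i\notin S$, and let $E_{d-1}$ be the bound for systems with $d-1$ equations. Apply Lemma B.3 with $P=P_{S,j}$.

Consider an arc on which $P\ge0$. Between any two consecutive solutions on it, $m_i=h_i'(z_i)$ vanishes. So the arc has at most one more solution than it has points with $h_i'(z_i)=0$.

Fix one of the at most $k-1$ real zeros $\theta$ of $h_i'$. The real points of $\Gamma_i$ with $z_i=\theta$ solve a system of the form (1) in $d-1$ variables. Its matrix is $A$ with row and column $i$ deleted, and its constants are $c_l+A_{li}\theta$. Those points with $P\ge0$ are exactly its $(S,j)$-exceptional solutions.

For almost every $c$, each of these finitely many shifted constant vectors avoids the null set in the induction hypothesis. We may therefore take
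$$E_d=(k-1)E_{d-1}+O(\epsilon^{-4}dk^{d-1}).$$
Dividing by $k^{d-1}$ and summing this recursion proves the lemma. ∎

**Lemma B.5.** Let $R$ be the number of real solutions of (1). For $\sigma\in\{\pm1\}^d$, let $R_\sigma$ be the number of those with $\operatorname{sgn}m_j=\sigma_j$ for all $j$. Then
$$R_\sigma\le2^{-d}R+O(d^2k^{d-1}).$$

*Proof.* For $d=1$, the sign of $m_1=F_1'$ alternates along the solutions, which suffices. For $d\ge2$, apply Lemma B.3 with $\epsilon=1$ and $P=\prod_{j\ne i}m_j$. On an arc where $P\neq0$, the sign of each $m_j$ with $j\ne i$ is constant, while that of $m_i$ alternates along the solutions. Hence
$$|R_\sigma-R_{\sigma'}|=O(dk^{d-1})$$
whenever $\sigma$ and $\sigma'$ differ only in entry $i$. Any two sign vectors are joined by at most $d$ such changes. Averaging over $\sigma'$ gives the result. ∎

### B.3 From Signs to Stability

**Lemma B.6.** Let $A=W^{-1}$, and consider an attracting fixed point at which

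- every $m_j$ is nonzero;
- $\big|\Delta_S/\prod_{j\in S}m_j-1\big|\le\eta:=5^{-d}$ for every $S\subseteq[d]$.

Then $A_{jj}m_j<0$ for every $j$.

*Proof.* The Jacobian of $f$ is $GW$, where $G=\operatorname{diag}(g'(z_j))$. Define
$$Q(w)=\frac{\det(M-wG)}{\prod_jm_j},\qquad\tau_j=\frac{g'(z_j)}{m_j}=1+\frac{A_{jj}}{m_j}.$$
We have $M-wG=((1-w)GW-I)A$. Since the fixed point is attracting, $Q$ has no zero in the disc $|w-1|\le1$. Expanding the determinant in principal minors of $M$ gives
$$\Big|Q(w)-\prod_j(1-w\tau_j)\Big|\le\eta\prod_j(1+|w\tau_j|).\tag{7}$$

Suppose that $\tau_l\ge1$ for some $l$. Put $w_0=1/\tau_l\in(0,1]$ and $\Pi=\prod_j(1+w_0|\tau_j|)$. Every zero $\xi$ of $Q$ satisfies $|\xi-w_0|>w_0$, and hence $|\mathbf iw_0-\xi|\le(1+\sqrt2)|w_0-\xi|$. Therefore
$$(2^{-d/2}-\eta)\Pi\le|Q(\mathbf iw_0)|\le(1+\sqrt2)^d|Q(w_0)|\le(1+\sqrt2)^d\eta\Pi .$$
The first step uses (7) and the inequality $|1-\mathbf it|\ge(1+|t|)/\sqrt2$ for real $t$. The second factors $Q$, which has degree at most $d$. The third uses (7) and $1-w_0\tau_l=0$.

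Rearranging gives $1\le\eta(2+2\sqrt2)^d<1$, a contradiction. Thus $\tau_j<1$ for all $j$, which is the assertion. ∎
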